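\documentclass[a4paper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{B\arabic{assumption}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Q}{\mathbb Q_n}
\newcommand{\hQ}{\widehat{\mathbb Q}}
\newcommand{\hF}{\widehat F}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\Ef}{\mathcal E_n}
\newcommand{\Ems}{\mathcal E_n^{\rm ms}}
\newcommand{\eo}{\varepsilon_{\rm opt}}
\newcommand{\an}{\mathrm{an}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\step}[1]{\par\medskip\noindent{\bf #1.}}

\title{Learning to Infer from Few Tasks:\\ Sharp Thresholds for Asymptotic Efficiency}
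\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many simulated tasks are needed to learn an asymptotically efficient estimator of a $d$-dimensional parameter from $n$ observations. For log densities of smoothness $s$ and observations of dimension $d_X$, Li and Yang (2026) showed that $n^{1+(d+d_X)/(2s-2)}$ tasks suffice up to logarithms, and that a nearly linear number suffices for analytic models. We prove that the thresholds are $n^{d/(2s)}$ and $(\log n)^d$. Any number of tasks of larger order suffices for least squares training of the last layer of a Deep Sets network. No number of smaller order suffices for any method, even one that chooses its simulations adaptively. The same quantities govern the capacity of the network. If efficiency is also required in mean square, the optimal worst-case exponent of $n$ becomes $\max\{1,d/(2s)\}$. The upper bounds need neither bounded observations nor smoothness in the observations. They rest on a generalization bound at the scale of the posterior spread, which saves a factor $n$ for every architecture.
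\end{abstract}

\section{Introduction}

Many statistical models are easy to simulate but hard to fit. Meta learning builds an estimator for such a model by regression. One draws $M$ parameters from a task distribution, simulates $n$ observations from each, and trains a network to predict the parameter from the dataset. The trained network is then applied to new data without further fitting. Its cost is set by the number $M$ of tasks and the size of the network, so it is natural to ask how large these must be for the network to match the maximum likelihood estimator (MLE).

Li and Yang~\cite{LY} gave sufficient conditions for their Residual Recurrent Deep Sets (RRDS) architecture. Suppose the parameter has dimension $d$, the observations lie in a compact subset of $\R^{d_X}$, and the log density is jointly $C^s$, where $s=r+1\ge3$ in their notation. Put $\kappa=(d+d_X)/(s-1)$. Their Theorems~1 and~2 show that about $n^{\kappa/2}$ weights and $n^{1+\kappa/2}$ tasks make the trained network first-order equivalent to the MLE. For analytic models they need $n(\log n)^{d+d_X+5}$ tasks. Jiang, Wang and Yang~\cite{JWY} then showed that ordinary Deep Sets with a growing number of pooled features can also be efficient. These results leave open how many tasks are necessary.

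We show that the answer is
\begin{equation}\label{eq:N}
N_n=n^{d/(2s)}\ \text{ for $C^s$ models},\qquad N_n=(\log n)^d\ \text{ for analytic models}.
\end{equation}
Table~\ref{tab} summarizes the results. For $d=1$, $d_X=10$ and $s=3$, the required number of tasks falls from about $n^{15/4}$ to $n^{1/6}$. For analytic models the reduction is exponential.

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
& Li and Yang~\cite{LY} & Sufficient & Necessary\\
\midrule
Tasks, $C^s$ & $n^{1+\kappa/2}(\log n)^{\kappa+4}$ & $\gg N_n$ & $\gtrsim N_n$\\
Tasks, analytic & $n(\log n)^{d+d_X+5}$ & $\gg N_n$ & $\gg N_n$\\
Tasks, mean square, $C^s$, $2s\ne d$ & $n^{1+\kappa/2}(\log n)^{\kappa+4}$ & $\gg n\vee N_n$ & $\gtrsim n\vee N_n$\\
Tasks, mean square, analytic & $n(\log n)^{d+d_X+5}$ & $\gg n$ & $\ge n^{1-o(1)}$\\
Weights, $C^s$ & $n^{\kappa/2}(\log n)^{\kappa+1}$ & $\gg N_n\log n$ & $\gtrsim N_n/(L\log n)$\\
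\bottomrule
\end{tabular}
\caption{Resources needed for efficiency. Necessity refers to the worst fixed model and, in the two mean-square rows, the worst task distribution. Here $L$ is the depth, which is polylogarithmic in our construction.}
\label{tab}
\end{table}

Two observations drive the upper bounds. The first concerns training. The noise in the regression of the parameter on the dataset is the posterior spread, whose variance is of order $1/n$. A standard generalization bound ignores this and pays for the full range of the network. We show that the network's error can be clipped at the scale $n^{-1/2}$ inside the analysis, with no change to the loss or the algorithm. This saves a factor $n$, including for the network of~\cite{LY}.

The second concerns approximation. An efficient estimator needs the score only to accuracy $o(1)$. The quantity needed to accuracy $o(n^{-1/2})$ is the mean of the approximate score. That mean is a function of $d$ variables, and it has one more derivative than the score. Hence $d_X$ disappears from the exponent and $s-1$ becomes $s$.

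The lower bounds hide an unknown smooth reparametrization inside a Bernoulli model. An efficient rule must know the reparametrization to accuracy $o(n^{-1/2})$ on most of the parameter space. Appendix~\ref{app:lit} discusses earlier work and the origins of the techniques.

\step{Notation} We write $\|\cdot\|$ for the Euclidean norm, $Pf=\int f\,dP$, and $[v]_\tau$ for the vector $v$ with each coordinate clipped to $[-\tau,\tau]$. For integer $s$, $C^s$ means $s$ continuous derivatives. For other $s>1$ it is the usual local H\"older class. The value $s=\an$ stands for real analyticity. We write $a_n\gg b_n$ if $a_n/b_n\to\infty$, and $a_n\gtrsim b_n$ if $\liminf a_n/b_n>0$. Constants $c,C>0$ do not depend on $n$, and $c_m$ depends only on $(m,d,d_X,s)$. All may vary between occurrences.

\step{Organization of the paper} Section~\ref{sec:setup} sets up the problem and the networks. Section~\ref{sec:theory} states the results, and Section~\ref{sec:disc} lists what remains open. The appendices contain the related literature and all proofs.

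\section{Meta Learning for Parameter Estimation}\label{sec:setup}

\subsection{Meta learning formulation}

Let $\mathcal X\subseteq\R^{d_X}$ be a Borel set and $U\subseteq\R^d$ an open set. The model $\{P_\theta:\theta\in U\}$ has densities $p_\theta$ with respect to a $\sigma$-finite measure $\nu$, score $\dot\ell_\theta$ and Fisher information $I(\theta)$. A task is a pair $(\theta,X^n)$ with $\theta\sim\pi$ and $X^n\mid\theta\sim P_\theta^n$. Its law is $\Q$. The training set consists of $M=M_n$ independent tasks, with empirical measure $\hQ$. A rule is a measurable map $F:\mathcal X^n\to\R^d$. The risk $\Q\|F-\theta\|^2$ is minimized by the posterior mean $F^*=\E[\theta\mid X^n]$. Integration against $\Q$ is always over a new task, with the training set held fixed.

Put $\Delta_n=I(\theta)^{-1}n^{-1/2}\sum_i\dot\ell_\theta(X_i)$ and
\[
\Ef(F)=\Q\min\bigl\{1,\|\sqrt n(F-\theta)-\Delta_n\|^2\bigr\},\qquad
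\Ems(F)=\Q\|\sqrt n(F-\theta)-\Delta_n\|^2 .
\]
A sequence of trained rules $\hF$ is \emph{efficient} if $\Ef(\hF)\to0$, and \emph{mean-square efficient} if $\Ems(\hF)\to0$, both in probability over the training set.

Under Assumptions A1 and A2 of~\cite{LY}, the constrained MLE $\widehat\theta_{0,n}$ satisfies $\Ems(\widehat\theta_{0,n})=O(1/n)$ \cite[Lemma~E.1]{LY}. Efficiency is then the same as $\sqrt n(\hF-\widehat\theta_{0,n})\to0$ in probability. This is the first limit in \cite[Theorem~2]{LY}, and it implies the Gaussian limit stated there. Mean-square efficiency says that the mean squared distance to the MLE, which that theorem bounds, is $o(1/n)$.

\subsection{Network classes}\label{sec:net}

An RRDS network computes
\[
z^{(0)}=\rho_0\Bigl(\frac1n\sum_i\phi_0(X_i)\Bigr),\qquad
z^{(j)}=z^{(j-1)}+\rho\Bigl(\frac1n\sum_i\phi(X_i,z^{(j-1)}),\,z^{(j-1)}\Bigr)
\]
for $j=1,\dots,R$, and returns $\Psi(z^{(R)})$. The case $R=0$ is Deep Sets~\cite{Zah}. Let $\mathcal N(W,L)$ consist of all such rules in which the five maps are ReLU networks, with at most $W$ nonzero coefficients in total and at most $L$ affine layers after unrolling. The coefficients are not bounded.

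Our upper bounds use a Deep Sets network whose hidden layers do not depend on the model. Let $\psi_1,\psi_2,\ldots$ enumerate the tent functions $(1-j\|x-x_0\|_1)_+$, with $j\in\mathbb N$ and $x_0$ rational. For $m\ge d$, the encoder returns $u\in[0,1]^m$ with $u_j=n^{-1}\sum_i\psi_j(X_i)$.

The decoder is indexed by triples $\alpha=(l,a,J)$. Here $d\le l\le m$, $a\in\{0,1/l,\dots,1\}^l$, and $J\subseteq\{1,\dots,l\}$ has $d$ elements. Define gates and local coordinates by
\[
w_{l,a}(u)=\prod_{j\le l}(1-l|u_j-a_j|)_+,\qquad y_\alpha(u)=[\,l(u_J-a_J)\,]_1\in[-1,1]^d .
\]
For each $l$ the gates sum to one. Let $\mathcal P_k$ be the space of maps $[-1,1]^d\to\R^d$ that are polynomials of degree at most $k$ in each variable. Take $k$ to be the least power of two with $k\ge mN_n^{1/d}$. The ideal decoders are
\begin{equation}\label{eq:ideal}
u\longmapsto\sum_\alpha w_{l,a}(u)\,R_\alpha\{y_\alpha(u)\},\qquad R_\alpha\in\mathcal P_k .
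\end{equation}
Expanding each $R_\alpha$ in tensor Chebyshev polynomials writes~\eqref{eq:ideal} as a combination of $p$ fixed scalar features with coefficients in $\R^d$. We replace each feature by a ReLU network with uniform error at most $(2^{d+1}mnp)^{-1}$; see Appendix~\ref{app:net}. The resulting linear space of rules is $\cL_{n,m}$. Only its $dp$ output weights are trained.

Let $\sigma=s$ for finite $s$, and $\sigma=d$ for $s=\an$. The convex subclass $\cL^\circ_{n,m}$ consists of the rules whose polynomials can be written as
\begin{equation}\label{eq:constraint}
R_\alpha=\sum_{j=0}^{\log_2k}R_{\alpha,j},\qquad R_{\alpha,j}\in\mathcal P_{2^j},\qquad\|R_{\alpha,j}\|_\infty\le m2^{-j\sigma}.
\end{equation}

\subsection{Meta training and network capacity}

As in~\cite{LY}, a rule $\hF\in\cF$ is \emph{trained over $\cF$} if
\begin{equation}\label{eq:erm}
\hQ\|\hF-\theta\|^2\le\inf_{F\in\cF}\hQ\|F-\theta\|^2+\eo .
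\end{equation}
Over $\cL_{n,m}$ this is ordinary least squares, and over $\cL^\circ_{n,m}$ it is a convex program. We take trained rules to be jointly measurable. We also assume that each class lies in the pointwise sequential closure of a countable subclass, as the network classes do.

We say that $\cF$ has \emph{capacity at most $V$}, where $V\ge1$, if the following holds for every $\tau\ge n^{-1/2}$, every rule $G$, every finitely supported probability $Q$ on $\mathcal X^n$ and every $\epsilon\in(0,1]$. The class $\{[F-G]_\tau:F\in\cF\}$ is covered by $(e/\epsilon)^V$ balls of radius $\epsilon\tau$ in $L^2(Q)$. We write $H(\tau,\cF)$ for the logarithm of the least number of rules needed to approximate every member of $\cF$ within $\tau$, uniformly on $\mathcal X^n$.

\begin{lemma}[Capacity bounds]\label{lem:cap}
\textup{(a)} A class spanned by $p$ scalar features with coefficients in $\R^d$ has capacity at most $Cp$.
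\textup{(b)} $\mathcal N(W,L)$ has capacity at most $CWL\log(2nWL)$.
\textup{(c)} The class with $W$ trainable weights in \cite[Theorem~2]{LY} has capacity at most $CW\log^2n$.
In \textup{(a)} and \textup{(b)}, $C$ depends only on $d$ and $d_X$.
\end{lemma}

\section{Theoretical Guarantees}\label{sec:theory}

\subsection{Approximation}

\begin{assumption}[Regular model of smoothness $s$]\label{B1}
The map $\theta\mapsto\sqrt{p_\theta}$ from $U$ to $L^2(\nu)$ is injective and continuously differentiable, with derivative $\frac12\dot\ell_\theta\sqrt{p_\theta}$, and $I(\theta)$ is nonsingular. For every compactly supported continuous $\psi$, the map $\theta\mapsto P_\theta\psi$ belongs to $C^s(U)$, where $s\in[1,\infty)$ or $s=\an$.
\end{assumption}

\begin{assumption}[Task distribution]\label{B2}
The law $\pi$ has a density that is positive and continuous on an open set $O$ and vanishes elsewhere. The closure $\Theta_\pi$ of $O$ is a compact subset of $U$.
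\end{assumption}

Assumptions A1 and A2 of~\cite{LY} imply these conditions with $s=r+1$, by their Lemma~E.1 and differentiation under the integral. Their analytic conditions imply them with $s=\an$, after shrinking $U$ around $\Theta_\pi$. Our conditions also allow unbounded observations, densities that are only measurable in $x$, and uniform task distributions. They do not require a globally invertible $d$-dimensional moment map.

\begin{theorem}[Deep Sets approximates an efficient estimator]\label{thm:approx}
\textup{(a)} For $m\ge d$ and $n\ge4$, we have $p\le c_mN_n$ and
\[
\cL_{n,m}\subseteq\mathcal N(c_mN_n\log n,\ c_m\log^2n),\qquad
H(\tau,\cL^\circ_{n,m})\le c_m\tau^{-d/\sigma}\quad(\tau\ge n^{-1/2}).
\]
\textup{(b)} Under Assumptions~\ref{B1} and~\ref{B2}, $\inf\{\Ems(F):F\in\cL^\circ_{n,m_n}\}\to0$ for every sequence $m_n\to\infty$.
\end{theorem}

Since $m_n$ may grow arbitrarily slowly, the number of trainable weights may exceed $N_n$ by an arbitrarily slowly growing factor.

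\subsection{Guarantees for a trained network}

The next bound holds at every sample size and makes no assumption on the model.

\begin{theorem}[Generalization at the scale of the posterior spread]\label{thm:gen}
Let $\pi$ have bounded support, and let $\hF$ be trained over a class $\cF$ of capacity at most $V\le M$. Put $\xi=\sqrt n(\theta-F^*)$ and $A_\cF=\inf_{F\in\cF}\Q\|F-F^*\|^2$. For $K\ge3$ define
\[
\Lambda_K=n(A_\cF+\eo)+K^2\,\frac VM\log\frac{eM}V+\Q\bigl[\|\xi\|^2\ind\{\|\xi\|>K/2\}\bigr].
\]
Then, with $C$ depending only on $d$,
\begin{align}
\E\,\Q\min\{K^2,\ n\|\hF-F^*\|^2\}&\le C\Lambda_K,\label{eq:gen1}\\
n\,\E\,\Q\|\hF-F^*\|^2&\le C\Lambda_K+\frac{36n}M\int_{n^{-1/2}}^\infty\tau H(\tau,\cF)\,d\tau.\label{eq:gen2}
\end{align}
\end{theorem}

For a bounded class, taking $K$ of order $\sqrt n$ removes both the truncation and the tail term. This gives back the sampling term of \cite[Theorem~2]{LY}, in expectation and up to a logarithm. The gain comes from taking $K$ to be a large constant.

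\begin{corollary}[Efficiency for any architecture]\label{cor:any}
Suppose Assumptions~\ref{B1} and~\ref{B2} hold and $\eo=o(1/n)$. Let $\cF_n$ have capacity $o(M)$ and satisfy $\inf_{\cF_n}\Ems\to0$. Then rules trained over $\cF_n$ are efficient. They are mean-square efficient if, in addition, the last term of~\eqref{eq:gen2} tends to zero.
\end{corollary}

By Lemma~\ref{lem:cap}(c) and \cite[Theorem~1]{LY}, the limits in \cite[Theorem~2]{LY} therefore hold for the same network and the same training as soon as $M\gg W\log^2n$. That theorem requires at least $M\gg nW\log^2n$. Combining the corollary with Theorem~\ref{thm:approx} gives our main upper bounds. Put $N_n^{\rm ms}=\max\{n,N_n\}$, except that $N_n^{\rm ms}=n\log n$ when $2s=d$.

\begin{theorem}[Sufficient numbers of tasks]\label{thm:upper}
In each case below there is a sequence $m_n\to\infty$, depending only on $(M_n)$, $d$, $d_X$ and $s$, such that the conclusion holds for all models and task distributions satisfying Assumptions~\ref{B1} and~\ref{B2}, provided $\eo=o(1/n)$.

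\textup{(a)} If $M\gg N_n$, rules trained over $\cL_{n,m_n}$ are efficient.

\textup{(b)} If $M\gg N_n^{\rm ms}$, rules trained over $\cL^\circ_{n,m_n}$ are mean-square efficient.

\textup{(c)} If $M\gg N_n\log^4n$, rules trained over the class $\mathcal N(c_{m_n}N_n\log n,\,c_{m_n}\log^2n)$ of Theorem~\ref{thm:approx}, or over any subclass containing $\cL^\circ_{n,m_n}$, are efficient.
\end{theorem}

Part (c) covers end-to-end training of all weights.

\subsection{Lower bounds}

Let $\mathrm{Ber}(v)$ be the product Bernoulli law on $\{0,1\}^d$ with mean $v$. Let $\mathfrak B_s$ be the family of models
\[
P_\theta=\mathrm{Ber}\{\Gamma(\theta)\},\qquad\theta\in U=(1/4,3/4)^d,
\]
where $\Gamma$ is a $C^s$ diffeomorphism of $\R^d$ with $\sup_\theta\|\Gamma(\theta)-\theta\|\le1/8$. These models satisfy Assumption~\ref{B1}. With the moment function $T(x)=x$, they also satisfy Assumption A1 of~\cite{LY} when $s\ge3$, and the analytic conditions of~\cite{LY} when $s=\an$. The sample space is finite, so it can be relabelled as a subset of $\R^{d_X}$ for any $d_X$.

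A \emph{learner with budget $M$} makes $nM$ calls to the simulator and then outputs a rule, before seeing the new task. Each call returns one draw from $P_\theta$, at a point $\theta\in U$ that may depend on earlier calls and on independent randomness. The learner may know $\pi$. Training on $M$ tasks is a special case.

\begin{theorem}[Necessary number of tasks]\label{thm:lower}
Let $\pi$ satisfy Assumption~\ref{B2} with $U=(1/4,3/4)^d$. Suppose $M_n/N_n$ is bounded along an infinite set $\mathcal I$ of sample sizes. If $s$ is an integer, suppose that it tends to zero along $\mathcal I$. Then, for every sequence of learners with budgets $M_n$, some fixed model in $\mathfrak B_s$ satisfies $\limsup_{n\in\mathcal I}\E\,\Ef(\hF)>0$.
\end{theorem}

Thus, for analytic models and for noninteger $s$, efficiency in all models is achievable \emph{if and only if} $M/N_n\to\infty$. The theorem counts single simulator calls. It therefore also applies to training on smaller datasets, as in the divide-and-conquer method of~\cite{LY} and the sample-size transfer of~\cite{JWY}. In the worst case these methods need order $nN_n$ simulated observations, which is the threshold already reached in Theorem~\ref{thm:upper}(a).

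\begin{corollary}[Necessary network size]\label{cor:size}
Let $\pi$ be as in Theorem~\ref{thm:lower}. If $\cF_n$ has capacity at most $V_n$ and $\liminf V_n/N_n=0$, then $\limsup_n\inf_{\cF_n}\Ems>0$ for some fixed model in $\mathfrak B_s$. This applies to linear classes with $o(N_n)$ features, and to $\mathcal N(W_n,L_n)$ when $W_nL_n\log n=o(N_n)$.
\end{corollary}

Mean-square efficiency implies efficiency, so it is subject to Theorem~\ref{thm:lower}. It faces a second obstruction, because regions of probability about $1/M$ may contain no training task.

\begin{theorem}[Necessary number of tasks in mean square]\label{thm:lowerms}
Suppose that $s$ is finite and $\liminf M_n/n=0$, or that $s=\an$ and $M_n\le n^\beta$ infinitely often for some $\beta\in(0,1)$. Then there is a task distribution, satisfying Assumption~\ref{B2} and Assumption \textup{A2} of~\cite{LY}, with the following property. For every sequence of rules learned from $M_n$ independent tasks, there is a fixed model in $\mathfrak B_s$ in which $n\,\Q\|\hF-\theta\|^2$ is not bounded in probability. In particular, $\hF$ is not mean-square efficient.
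\end{theorem}

The optimal exponent in mean square is therefore $\max\{1,d/(2s)\}$, and it is $1$ for analytic models. The factor $n$ in~\cite{LY} reflects a real cost of the squared-error criterion, but this cost adds to the complexity of the network and does not multiply it.

\section{Discussion}\label{sec:disc}

We have identified the order of the number of tasks needed for efficiency, and its exponent for mean-square efficiency. Some small gaps remain. For integer $s$ we do not decide the boundary case $M\asymp N_n$. In mean square we do not decide the boundary case $M\asymp n$, and the bounds differ by a factor $\log n$ when $2s=d$ and by $n^{o(1)}$ for analytic models.

Theorem~\ref{thm:approx}(b) gives the accuracy $o(n^{-1/2})$ needed for efficiency, with no further rate. The constants $c_m$ grow quickly, so $\cL_{n,m}$ serves to locate the threshold and is not a practical proposal. Theorem~\ref{thm:gen}, by contrast, applies directly to practical architectures. As in \cite[Theorem~2]{LY}, our guarantees concern a new task drawn from $\pi$. The corresponding thresholds for model selection and variable selection are not addressed here.

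\begin{thebibliography}{99}\small
\bibitem{AB} M.~Anthony and P.~L. Bartlett. \emph{Neural Network Learning: Theoretical Foundations}. Cambridge University Press, 1999.
\bibitem{BHLM} P.~L. Bartlett, N.~Harvey, C.~Liaw and A.~Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{J. Mach. Learn. Res.} 20, 2019.
\bibitem{BZB} M.~A. Beaumont, W.~Zhang and D.~J. Balding. Approximate Bayesian computation in population genetics. \emph{Genetics} 162, 2002.
\bibitem{CWN} R.~Castro, R.~Willett and R.~Nowak. Faster rates in regression via active learning. \emph{NIPS}, 2005.
\bibitem{CGHK} M.~Creel, J.~Gao, H.~Hong and D.~Kristensen. Bayesian indirect inference and the ABC of GMM. arXiv:1512.07385, 2015.
\bibitem{GT} A.~R. Gallant and G.~Tauchen. Which moments to match? \emph{Econometric Theory} 12, 1996.
\bibitem{GP} P.~R. Gerber and Y.~Polyanskiy. Likelihood-free hypothesis testing. arXiv:2211.01126, 2022.
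\bibitem{GL} R.~D. Gill and B.~Y. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 1995.
\bibitem{GMR} C.~Gouri\'eroux, A.~Monfort and E.~Renault. Indirect inference. \emph{J. Appl. Econometrics} 8, 1993.
\bibitem{GKKW} L.~Gy\"orfi, M.~Kohler, A.~Krzy\.zak and H.~Walk. \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer, 2002.
\bibitem{Hau} D.~Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{J. Combin. Theory Ser. A} 69, 1995.
\bibitem{JWY} H.~Jiang, Y.~Wang and Y.~Yang. Neural estimation with Deep Sets: sample-size transfer and statistical efficiency. arXiv:2612.21119, 2026.
\bibitem{Kla} C.~A.~J. Klaassen. Consistent estimation of the influence function of locally asymptotically linear estimators. \emph{Ann. Statist.} 15, 1987.
\bibitem{LT} R.~Li and R.~Tang. Neural estimation of summary statistics for simulation-based inference with non-asymptotic guarantees. arXiv:2610.13031, 2026.
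\bibitem{LY} X.~Li and Y.~Yang. Learning to infer: statistical inference through meta learning. arXiv:2611.33742, 2026.
\bibitem{LRS} T.~Liang, A.~Rakhlin and K.~Sridharan. Learning with square loss: localization through offset Rademacher complexity. \emph{COLT}, 2015.
\bibitem{Lor} G.~G. Lorentz. Metric entropy and approximation. \emph{Bull. Amer. Math. Soc.} 72, 1966.
\bibitem{Men} S.~Mendelson. Learning without concentration. \emph{J. ACM} 62, 2015.
\bibitem{NP} R.~Nickl and B.~M. P\"otscher. Efficient simulation-based minimum distance estimation and indirect inference. \emph{Math. Methods Statist.} 19, 2010.
\bibitem{RHE} A.~R\"odder, M.~Hentschel and S.~Engelke. Theoretical guarantees for neural estimators in parametric statistics. arXiv:2506.18508, 2025.
\bibitem{SZH} M.~Sainsbury-Dale, A.~Zammit-Mangion and R.~Huser. Likelihood-free parameter estimation with neural Bayes estimators. \emph{Amer. Statist.} 78, 2024.
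\bibitem{Tim} A.~F. Timan. \emph{Theory of Approximation of Functions of a Real Variable}. Pergamon, 1963.
\bibitem{Tre} L.~N. Trefethen. Multivariate polynomial approximation in the hypercube. \emph{Proc. Amer. Math. Soc.} 145, 2017.
\bibitem{Yar} D.~Yarotsky. Error bounds for approximations with deep ReLU networks. \emph{Neural Networks} 94, 2017.
\bibitem{Zah} M.~Zaheer, S.~Kottur, S.~Ravanbakhsh, B.~P\'oczos, R.~Salakhutdinov and A.~Smola. Deep Sets. \emph{NIPS}, 2017.
\end{thebibliography}

\appendix

\section{Related Literature}\label{app:lit}

\step{Neural estimators} Permutation-invariant neural Bayes estimators are developed in~\cite{SZH}. A general risk decomposition is given in~\cite{RHE}, and polynomial training bounds for learned summaries and posteriors in~\cite{LT}. The closest works are~\cite{LY}, whose formulation we adopt, and~\cite{JWY}. The latter proves an oracle inequality against moment estimators, and shows that a slowly growing number of pooled features recovers the integrated mean squared error of the MLE. So the fact that recurrence is unnecessary is not new here. Our contribution is the optimal size and number of tasks, with lower bounds.

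\step{Simulation-based estimation} Recentering an approximate score by its mean under the model is the principle of indirect inference and the efficient method of moments~\cite{GMR,GT}; see also~\cite{NP}. The fact that an influence function need only be estimated consistently, provided its bias is $o(n^{-1/2})$, is classical~\cite{Kla}. Local regression of parameters on simulated summaries goes back to~\cite{BZB}. For given summaries and a given observed dataset, Creel et al.~\cite{CGHK} show that local polynomials of higher degree need fewer simulations. This is the closest precedent for the exponent $d/(2s)$ in our upper bound. Simulation costs for testing are studied in~\cite{GP}.

\step{Techniques} Least squares bounds that scale with the noise are known for linear classes in the empirical norm \cite[Chapter~11]{GKKW}, and for convex classes under a small-ball condition~\cite{Men}. Theorem~\ref{thm:gen} needs neither restriction. It combines a clipping inequality with the offset process of~\cite{LRS}. Lemma~\ref{lem:cap}(b) adapts the count in~\cite{BHLM}, and our entropy bound follows the method of~\cite{Lor}. Proposition~\ref{prop:post} uses the integration by parts behind the van Trees inequality~\cite{GL}. Theorem~\ref{thm:lower} uses Assouad's hypercube method. Lower bounds for regression under adaptive designs appear in~\cite{CWN}, and superposing scales to obtain one fixed model follows the individual lower bounds of \cite[Chapter~3]{GKKW}.

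\section{Network Construction}\label{app:net}

This appendix proves Theorem~\ref{thm:approx}(a). The standard results (T1)--(T4) are stated in Appendix~\ref{app:tools}.

\step{Size and depth} There are at most $c_m$ indices $\alpha$, so $p\le c_m(k+1)^d\le c_mN_n$. The tents, the coordinates $y_\alpha$, the factors of the gates and clipping are all exact ReLU maps. For products we use the multiplier (T3) with accuracy $\zeta$, and we clip each computed polynomial or product to $[-1,1]$.

We compute the Chebyshev polynomials $T_0,\dots,T_k$ in $\log_2k$ stages from
\[
T_{2j}=2T_j^2-1,\qquad T_{2j+1}=2T_jT_{j+1}-T_1 .
\]
If $\epsilon_i$ is the largest error up to degree $2^i$, then $\epsilon_0=0$ and $\epsilon_{i+1}\le4\epsilon_i+2\zeta$. So all errors are at most $k^2\zeta$. Stage $i$ computes or carries $O(2^i)$ values. In total this takes $O(k\log(1/\zeta))$ coefficients and $O(\log k\log(1/\zeta))$ layers per coordinate.

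Each feature is a product of at most $m+d$ numbers in $[-1,1]$. It costs at most $c_m\log(1/\zeta)$ further coefficients and has error at most $(m+d)(k^2+1)\zeta$. The accuracy required in Section~\ref{sec:net} is thus reached with $\log(1/\zeta)\le c_m\log n$. This gives the stated size and depth.

Under~\eqref{eq:constraint} we have $\|R_\alpha\|_\infty\le2m$, so each Chebyshev coefficient has norm at most $2^{d+1}m$. Hence
\begin{equation}\label{eq:close}
\text{each rule in $\cL^\circ_{n,m}$ is uniformly within $1/n$ of its ideal version~\eqref{eq:ideal}.}
\end{equation}

\step{Entropy} Fix one index $\alpha$ and $\tau<m$. Let $j_0$ be the least integer with $m2^{-j_0\sigma}\le\tau$. Since $\sigma\ge1$, the terms of~\eqref{eq:constraint} with $j>j_0$ have total norm at most $\tau$. For $j\le j_0$, cover the range of $R_{\alpha,j}$ at accuracy $\tau2^{j-j_0}$. The volume bound for balls in a normed space gives a $3\tau$-net for $R_\alpha$ whose log cardinality is at most
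\[
\sum_{j\le j_0}d(2^j+1)^d\log\bigl(1+2^{1+(j_0-j)(\sigma+1)}\bigr)\le C2^{j_0d}\le C(m/\tau)^{d/\sigma}.
\]
For $\tau\ge m$ the zero function is such a net. Combining the indices and rescaling $\tau$ bounds the entropy of the ideal class by $c_m\tau^{-d/\sigma}$. By~\eqref{eq:close}, the same bound holds for $\cL^\circ_{n,m}$ when $\tau\ge n^{-1/2}\ge2/n$. \qed

\section{Proofs of the Main Results}\label{app:proofs}

\subsection{Overview}

We first construct an efficient network, and use it to show that the posterior mean is efficient. We then prove the generalization bound and combine these results. The lower bounds come last.

We use three standard consequences of Assumption~\ref{B1}. The score is centered, $I$ is continuous, and for every bounded rule $F$ the map $\theta\mapsto P_\theta^nF$ is $C^1$ with Jacobian $P_\theta^n[F\sum_i\dot\ell_\theta(X_i)^\top]$.

\subsection{Proof of Theorem~\ref{thm:approx}(b)}

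Write $\psi=(\psi_j)_{j\ge1}$ and $\mu(\theta)=P_\theta\psi$. All matrices acting on these sequences have finitely many nonzero columns. A compactly supported continuous function is a uniform limit of linear combinations of tents: convolve it with a narrow normalized tent and take Riemann sums. So the tents span a dense subspace of each $L^2(P_\theta)$, and $\mu$ is injective. Fix $\eta>0$.

\step{Step 1: Local estimators} Fix $\theta_*\in\Theta_\pi$. If $B_0\psi$ is close to $I(\theta_*)^{-1}\dot\ell_{\theta_*}$ in $L^2(P_{\theta_*})$, then $B_0D\mu(\theta_*)=P_{\theta_*}[B_0\psi\,\dot\ell_{\theta_*}^\top]$ is close to the identity. Normalizing $B_0$ gives a matrix $B$ with
\[
B\,D\mu(\theta_*)=I_d,\qquad P_{\theta_*}\|B\psi-I(\theta_*)^{-1}\dot\ell_{\theta_*}\|^2<\eta .
\]
In particular, some set $J$ of $d$ rows of $D\mu(\theta_*)$ is linearly independent. By the inverse function theorem, $\mu_J$ has a local inverse $\vartheta\in C^s(\Omega)$ on an open set $\Omega\ni\mu_J(\theta_*)$. Define
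\[
G(u)=Bu+b(u_J),\qquad b=\vartheta-B\,\mu\circ\vartheta\in C^s(\Omega).
\]
Then $G\{\mu(\theta)\}=\theta$ near $\theta_*$. Also $Db=(I_d-B\,D\mu)D\vartheta$ vanishes at $\mu_J(\theta_*)$, so $DG\{\mu(\theta_*)\}=B$. Both $\sqrt{p_\theta}$ and $\dot\ell_\theta\sqrt{p_\theta}$ are continuous in $L^2(\nu)$. Hence there is an open ball $O_*\ni\theta_*$, with $\mu_J(\overline{O_*})\subset\Omega$, on which
\begin{equation}\label{eq:local}
G\{\mu(\theta)\}=\theta,\qquad P_\theta\bigl\|DG\{\mu(\theta)\}\psi-I(\theta)^{-1}\dot\ell_\theta\bigr\|^2<\eta .
\end{equation}

\step{Step 2: Gluing} Cover $\Theta_\pi$ by finitely many such balls $O_i$, with associated $J_i$, $\Omega_i$ and $G_i$. Let $\|\cdot\|_{(l)}$ be the maximum norm of the first $l$ coordinates. For a grid point $a$ of level $l$, put
\[
\Theta_a=\{\theta\in\Theta_\pi:\|\mu(\theta)-a\|_{(l)}\le2/l\}.
\]
The largest diameter of these sets tends to zero as $l\to\infty$. Otherwise compactness would give two distinct parameters with the same value of $\mu$. We can therefore fix $l$ so large that:
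\begin{itemize}
\item each $G_i$ involves only the first $l$ coordinates;
\item each nonempty $\Theta_a$ lies in some ball $O_{i(a)}$;
\item each $\mu_{J_i}(\overline{O_i})$ is at maximum-norm distance more than $4/l$ from the complement of $\Omega_i$.
\end{itemize}
Then $G_{i(a)}$ is $C^s$ near the cube $a+[-2/l,2/l]^l$. Define the bounded map
\[
\bar G=\sum_{a:\,\Theta_a\ne\emptyset}w_{l,a}\,G_{i(a)}\qquad\text{on }[0,1]^l .
\]
Let $\theta\in\Theta_\pi$ and $\|u-\mu(\theta)\|_{(l)}\le1/l$. Every $a$ with $w_{l,a}(u)>0$ then has $\theta\in\Theta_a$, so~\eqref{eq:local} gives
\[
\bar G(u)-\theta=\sum_aw_{l,a}(u)\bigl[G_{i(a)}(u)-G_{i(a)}\{\mu(\theta)\}\bigr].
\]
This has two consequences. First, since $\bar G$ is bounded, $\|\bar G(u)-\theta\|\le C\|u-\mu(\theta)\|_{(l)}$ for all $u\in[0,1]^l$ and $\theta\in\Theta_\pi$. Second, since the gates are continuous, $\bar G$ is differentiable at $\mu(\theta)$ with derivative
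\[
D_\theta=\sum_aw_{l,a}\{\mu(\theta)\}\,DG_{i(a)}\{\mu(\theta)\}.
\]
By convexity and~\eqref{eq:local}, $P_\theta\|D_\theta\psi-I(\theta)^{-1}\dot\ell_\theta\|^2<\eta$.

Now let $u$ be the pooled vector of a task. The remainder $\sqrt n[\bar G(u)-\theta-D_\theta\{u-\mu(\theta)\}]$ tends to zero in probability. It has bounded fourth moment because the tents are bounded, so it tends to zero in $L^2(\Q)$. Given $\theta$, the vector $\sqrt nD_\theta\{u-\mu(\theta)\}-\Delta_n$ is the centered and normalized sum of $D_\theta\psi-I(\theta)^{-1}\dot\ell_\theta$ over the observations. Its second moment is at most $\eta$. Thus $\limsup_n\Ems\{\bar G(u)\}\le\eta$.

\step{Step 3: Polynomial approximation} Each $G_{i(a)}$ is a linear map plus a function of $d$ coordinates. So $\bar G$ has the form~\eqref{eq:ideal}, with finitely many fixed maps $f_\alpha$ in place of the $R_\alpha$, each of class $C^s$ near $[-1,1]^d$. By (T4), there are $S_{\alpha,j}\in\mathcal P_{2^j}$ within $C2^{-js}$ of $f_\alpha$, or within $C\exp(-c2^j)$ if $s=\an$. Put $S_{\alpha,-1}=0$. The differences $R_{\alpha,j}=S_{\alpha,j}-S_{\alpha,j-1}$ have norm at most $C'2^{-j\sigma}$, so they satisfy~\eqref{eq:constraint} once $m_n\ge\max\{l,C'\}$.

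At degree $k\ge m_nN_n^{1/d}$ the error is at most $Cm_n^{-s}n^{-1/2}$, or $Cn^{-cm_n}$ if $s=\an$. Both are $o(n^{-1/2})$. By~\eqref{eq:close}, some rule in $\cL^\circ_{n,m_n}$ is uniformly within $o(n^{-1/2})$ of $\bar G(u)$. Since $\eta$ is arbitrary, the claim follows. \qed

\subsection{The posterior mean}

\begin{proposition}\label{prop:post}
Under Assumptions~\ref{B1} and~\ref{B2}, $\Ems(F^*)\to0$ and
\[
\lim_{K\to\infty}\limsup_n\ \Q\bigl[\|\xi\|^2\ind\{\|\xi\|>K\}\bigr]=0 .
\]
\end{proposition}

\begin{proof}
Take a bounded version of $F^*$. Put $Z_n=-\xi$ and $v=\int\operatorname{tr}I^{-1}d\pi=\Q\|\Delta_n\|^2$. Since $F^*$ minimizes the risk, Theorem~\ref{thm:approx}(b) gives $\limsup\Q\|Z_n\|^2\le v$.

Let $S_n=I(\theta)\Delta_n$ and $\bar F(\theta)=P_\theta^nF^*$. For a matrix function $\Phi\in C_c^1(O)$, integration by parts gives
\[
\Q\Bigl\langle Z_n,\frac\Phi\pi S_n\Bigr\rangle=\sum_{i,j}\int\Phi_{ij}\,\partial_j\bar F_i\,d\theta
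=\int\operatorname{tr}\Phi\,d\theta-\sum_{i,j}\int(\bar F_i-\theta_i)\,\partial_j\Phi_{ij}\,d\theta .
\]
The density $\pi$ is bounded below on the support of $\Phi$, so the last sum is $O(\Q\|F^*-\theta\|)=o(1)$. The functions $\Phi/\pi$ are dense in $L^2(\pi)$, as one sees by mollifying $f\pi$ for $f\in C_c(O)$. Let $\Phi/\pi$ approach $I^{-1}$. Since $I$ is bounded on $\Theta_\pi$, the Cauchy--Schwarz inequality gives $\Q\langle Z_n,\Delta_n\rangle\to v$. Hence $\limsup\Q\|Z_n-\Delta_n\|^2\le v-2v+v=0$.

Finally, $\Delta_n$ converges in law to a Gaussian mixture with second moment $v$. So $\|\Delta_n\|^2$ is uniformly integrable, and therefore so is $\|\xi\|^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gen}}

Put $\gamma=(V/M)\log(eM/V)$. The following lemma is proved in Appendix~\ref{app:lemmas}.

\begin{lemma}[Offset process]\label{lem:offset}
Let $z_1,\dots,z_M$ be independent centered random vectors with $\|z_t\|\le b$. Let $\mathcal G$ be a set of tuples $(g_t)_{t\le M}$ with $\|g_t\|\le b$. Suppose that, for each $\epsilon\in(0,1]$, $\mathcal G$ is covered by $(e/\epsilon)^V$ balls of radius $2\epsilon b$ in the norm $(M^{-1}\sum_t\|g_t\|^2)^{1/2}$, where $1\le V\le M$. Then
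\[
\E\sup_{g\in\mathcal G}\frac1M\sum_t\Bigl(\langle z_t,g_t\rangle-\frac18\|g_t\|^2\Bigr)\le9b^2\gamma .
\]
\end{lemma}

We may assume $A_\cF<\infty$. Write $\mathsf T=\|\xi\|^2\ind\{\|\xi\|>K/2\}$. For $F\in\cF$ put $g_F=\sqrt n(F-F^*)$, $\bar g_F=[g_F]_K$ and
\[
h_F=n\|F-\theta\|^2-n\|F^*-\theta\|^2=\|g_F\|^2-2\langle\xi,g_F\rangle .
\]
Since $\E[\xi\mid X^n]=0$, comparing $\hF$ with each fixed $F$ in~\eqref{eq:erm} gives $\E\,\hQ h_{\hF}\le n(A_\cF+\eo)$.

\step{Step 1: Clipping} For real $g$ and $x$, put $r=|g-[g]_K|$. Then $g^2=[g]_K^2+2Kr+r^2$, and so
\[
\bigl(2xg-\tfrac12g^2\bigr)-\bigl(2x[g]_K-\tfrac12[g]_K^2\bigr)\le(2|x|-K)r-\tfrac12r^2\le\tfrac12(2|x|-K)_+^2 .
\]
Summing over coordinates gives, for every $F$ and every task,
\begin{equation}\label{eq:clip}
\tfrac12\|g_F\|^2=h_F+2\langle\xi,g_F\rangle-\tfrac12\|g_F\|^2\le h_F+2\langle\xi,\bar g_F\rangle-\tfrac12\|\bar g_F\|^2+2\mathsf T .
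\end{equation}

\step{Step 2: Error on the training tasks} Put $\xi'=[\xi]_K-\E([\xi]_K\mid X^n)$ and $\xi''=\xi-\xi'$. Then $\|\xi'\|\le2K\sqrt d$. Also $\xi''$ is the conditionally centered version of $\xi-[\xi]_K$, so $\Q\|\xi''\|^2\le\Q\mathsf T$. Using $2\langle\xi'',\bar g\rangle\le\frac14\|\bar g\|^2+4\|\xi''\|^2$ in~\eqref{eq:clip}, we get
\[
\tfrac12\hQ\|g_{\hF}\|^2\le\hQ h_{\hF}+2\sup_{F\in\cF}\hQ\bigl(\langle\xi',\bar g_F\rangle-\tfrac18\|\bar g_F\|^2\bigr)+\hQ\bigl(4\|\xi''\|^2+2\mathsf T\bigr).
\]
Given the $M$ training datasets, the vectors $\xi'$ are independent and centered. The capacity condition, with $G=F^*$ and $\tau=K/\sqrt n$, allows us to apply Lemma~\ref{lem:offset} with $b=2K\sqrt d$. Hence
\begin{equation}\label{eq:emp}
\E\,\hQ\|g_{\hF}\|^2\le C\Lambda_K .
\end{equation}

\step{Step 3: Truncated error on a new task} Put $f_F=\|\bar g_F\|^2/(dK^2)\in[0,1]$. Let $\hQ'$ be an independent copy of $\hQ$, and let $z_t$ be independent random signs. Write $f_{F,t}$ for the value of $f_F$ on task $t$. Jensen's inequality and symmetrization give
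\begin{align*}
\E\sup_F(\Q-3\hQ)f_F&\le\E\sup_F\bigl\{2(\hQ'-\hQ)f_F-(\hQ'+\hQ)f_F\bigr\}\\
&\le2\,\E\sup_F\frac1M\sum_t(2z_tf_{F,t}-f_{F,t})\le36\gamma .
\end{align*}
The last step uses $f\ge f^2/4$ and Lemma~\ref{lem:offset} with $b=1$. Its covering condition holds because $g\mapsto\|[g]_K\|^2/(dK^2)$ is $(2/K)$-Lipschitz. Thus
\[
\E\,\Q\|\bar g_{\hF}\|^2\le3\,\E\,\hQ\|g_{\hF}\|^2+36dK^2\gamma .
\]
Since $\|[g]_K\|^2\ge\min\{K^2,\|g\|^2\}$, this and~\eqref{eq:emp} prove~\eqref{eq:gen1}.

\step{Step 4: Removing the truncation} Put $Y=\|\hF-F^*\|$. Take a minimal uniform $\tau$-net $\{F_i\}$ of $\cF$, and let $E_i=\{\|F_i-F^*\|>2\tau\}$. For any event $E$,
\[
\E\,e^{-M\hQ(E)}=\{1-(1-e^{-1})\Q(E)\}^M\le e^{-M\Q(E)/2}.
\]
By Jensen's inequality, $\E\max_i(\Q-2\hQ)(E_i)\le2H(\tau,\cF)/M$. If $F_i$ is within $\tau$ of $\hF$, then $\{Y>3\tau\}\subseteq E_i\subseteq\{Y>\tau\}$. Therefore
\[
\E\,\Q(Y>3\tau)\le2\,\E\,\hQ(Y>\tau)+2H(\tau,\cF)/M .
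\]
Multiplying by $18n\tau$ and integrating over $\tau\ge n^{-1/2}$ gives
\[
\E\,\Q(nY^2-9)_+\le18\,\E\,\hQ\|g_{\hF}\|^2+\frac{36n}M\int_{n^{-1/2}}^\infty\tau H(\tau,\cF)\,d\tau .
\]
As $K\ge3$, this together with~\eqref{eq:gen1} and~\eqref{eq:emp} proves~\eqref{eq:gen2}. \qed

\subsection{Proofs of Corollary~\ref{cor:any} and Theorem~\ref{thm:upper}}

\begin{proof}[Proof of Corollary~\ref{cor:any}]
By Proposition~\ref{prop:post}, $nA_{\cF_n}\le2\inf_{\cF_n}\Ems+2\Ems(F^*)\to0$. For fixed $K$ the middle term of $\Lambda_K$ tends to zero. The same proposition then gives $\lim_K\limsup_n\Lambda_K=0$. By~\eqref{eq:gen1},
\[
\E\,\Ef(\hF)\le2C\Lambda_K+2\Ems(F^*).
\]
Let $n\to\infty$ and then $K\to\infty$. The mean-square statement follows in the same way from~\eqref{eq:gen2}. The argument also applies along any subsequence of sample sizes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
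By Lemma~\ref{lem:cap} and Theorem~\ref{thm:approx}(a), the capacity is at most $c_mN_n$ in (a) and (b), and at most $c_mN_n\log^4n$ in (c). In (b), $H(\tau,\cL^\circ_{n,m})$ vanishes as soon as $c_m\tau^{-d/\sigma}<\log2$. Hence
\[
n\int_{n^{-1/2}}^\infty\tau H(\tau,\cL^\circ_{n,m})\,d\tau\le c_mn\int_{n^{-1/2}}^{c_m}\tau^{1-d/\sigma}d\tau\le c_mN_n^{\rm ms}.
\]
In each case the hypothesis says that a certain ratio tends to infinity. Choose $m_n\to\infty$ so slowly that these constants $c_{m_n}$ are of smaller order than that ratio. Theorem~\ref{thm:approx}(b) and Corollary~\ref{cor:any} then give all three claims.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:lower} and Corollary~\ref{cor:size}}

For $f\in C^s(\R^d)$ with $|f|\le1/8$ and $\|\nabla f\|\le1/2$, put $\Gamma_f(v)=v+f(v)e_1$, where $e_1$ is the first coordinate vector. This is a $C^s$ diffeomorphism of $\R^d$. It is $3/2$-Lipschitz, its inverse is $2$-Lipschitz, and its Jacobian determinant lies in $[1/2,3/2]$. Both $\Gamma_f$ and $\Gamma_f^{-1}$ define models in $\mathfrak B_s$.

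\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose a closed cube $C_0$ and $\varrho\in(0,1/8]$ such that the closed $\varrho$-neighborhood of $C_0$ lies in $O$. Call $f\in C^s(\R^d)$ admissible if $|f|\le\varrho$ and $\|\nabla f\|\le1/2$. We use the models $P_\theta=\mathrm{Ber}\{\Gamma_f^{-1}(\theta)\}$.

\step{Step 1: An efficient rule estimates $f$} For $v\in C_0$, let $\widehat f(v)$ be the smallest median of $\hF_1(X^n)-v_1$ when $X^n\sim\mathrm{Ber}(v)^n$. This function is determined by $\hF$ alone. Put
\[
b_n(\hF,f)=\int_{C_0}\min\{1,\sqrt n\,|\widehat f(v)-f(v)|\}\,dv .
\]
We claim that, for fixed admissible $f$, efficiency along $\mathcal I$ implies $\E\,b_n\to0$ along $\mathcal I$.

With $\theta=\Gamma_f(v)$, the number $\sqrt n\{\widehat f(v)-f(v)\}$ is a median of $\sqrt n(\hF_1-\theta_1)$ under $P_\theta^n$. Fix $\epsilon>0$. By the central limit theorem there is $c_\theta>0$ such that, for large $n$, both $P^n_\theta(\Delta_{n,1}\le\epsilon)$ and $P^n_\theta(\Delta_{n,1}\ge-\epsilon)$ exceed $1/2+c_\theta$. A median outside $[-2\epsilon,2\epsilon]$ then forces
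\[
P_\theta^n\{\|\sqrt n(\hF-\theta)-\Delta_n\|>\epsilon\}\ge c_\theta .
\]
Under efficiency the left side tends to zero in probability over $\theta\sim\pi$ and the training. So the median does too. The density of $v=\Gamma_f^{-1}(\theta)$ is bounded below on $C_0$, and the claim follows.

\step{Step 2: One scale} Let $\varphi(t)=\prod_{j\le d}(\sin t_j/t_j)^2$. This function is entire, is at least $0.9^d$ on $[-1/2,1/2]^d$, and satisfies
\begin{equation}\label{eq:sinc}
|D^\lambda\varphi(t)|\le C_\lambda\prod_j(1+t_j^2)^{-1}\quad(t\in\R^d),\qquad
|\varphi(z)|\le e^{2\sum_j|\operatorname{Im}z_j|}\quad(z\in\mathbb C^d)
\end{equation}
for every multi-index $\lambda$. For $h$ smaller than the side of $C_0$, place $q\asymp h^{-d}$ disjoint grid cubes of side $h$ in $C_0$, with centers $v^1,\dots,v^q$. For $a\in(0,1/2]$ and $\omega\in\{\pm1\}^q$, put
\begin{equation}\label{eq:cube}
f_\omega=f_0+\frac a{\sqrt n}\sum_{j\le q}\omega_j\varphi_j,\qquad\varphi_j(v)=\varphi\{(v-v^j)/h\}.
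\end{equation}
Here $f_0$ is any function for which all $f_\omega$ are admissible. Let $\mathbf P_\omega$ be the law of the learner's transcript, and let $\omega^j$ be $\omega$ with sign $j$ flipped.

Consider a call at $\theta$, and put $v=\Gamma_{f_\omega}^{-1}(\theta)$. The Bernoulli means under $\omega$ and $\omega^j$ lie in $[1/8,7/8]^d$. They differ by at most $2|f_\omega(v)-f_{\omega^j}(v)|=4a\varphi_j(v)/\sqrt n$. So the Kullback--Leibler divergence of this call is at most $Ca^2\varphi_j(v)^2/n$. The point $v$ does not depend on $j$, and $\sum_j\varphi_j(v)^2\le C$ by~\eqref{eq:sinc}. The chain rule over the $nM$ calls, which is valid for adaptive choices, gives
\[
\sum_jD_{\rm KL}(\mathbf P_\omega\|\mathbf P_{\omega^j})\le Ca^2M .
\]
By the Pinsker and Jensen inequalities, there is $c_0>0$ such that $a^2Mh^d\le c_0$ implies $q^{-1}\sum_j\mathrm{TV}(\mathbf P_\omega,\mathbf P_{\omega^j})\le1/2$.

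On cube $j$, the integrands of $b_n(\hF,f_\omega)$ and $b_n(\hF,f_{\omega^j})$ sum to at least $2a\,0.9^d$, by the triangle inequality. Pairing $\omega$ with $\omega^j$ on that cube, we obtain
\begin{equation}\label{eq:assouad}
2^{-q}\sum_\omega\E_\omega b_n(\hF,f_\omega)\ge2^{-q}\sum_\omega\sum_ja\,0.9^dh^d\{1-\mathrm{TV}(\mathbf P_\omega,\mathbf P_{\omega^j})\}\ge ca
\end{equation}
whenever $a^2Mh^d\le c_0$. The constants do not depend on $f_0$.

\step{Step 3: One fixed model} Choose $n_1<n_2<\cdots$ in $\mathcal I$. Put $h_i=2^iN_{n_i}^{-1/d}$ if $s$ is an integer, and $h_i=N_{n_i}^{-1/d}$ otherwise. By the hypothesis, we can arrange that $h_1$ is smaller than the side of $C_0$, that $h_{i+1}\le h_i/2$, and that $\sup_iM_{n_i}h_i^d<\infty$. Let $f^{(i)}$ be the perturbation $f_\omega-f_0$ in~\eqref{eq:cube} at $(n_i,h_i)$, with its own signs, and put $f=\sum_if^{(i)}$. By~\eqref{eq:sinc},
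\[
\|D^\lambda f^{(i)}\|_\infty\le C_\lambda\,a\,n_i^{-1/2}h_i^{-|\lambda|}.
\]
We check that $f\in C^s$ and $|f|+\|\nabla f\|\le Ca$ for all signs.
\begin{itemize}
\item If $s$ is an integer, the bound is at most $Ca2^{-is}$ for $|\lambda|\le s$, which is summable.
\item If $s$ is finite with fractional part $\beta\in(0,1)$, the bound is $C_\lambda ah_i^{s-|\lambda|}$. This is summable for $|\lambda|\le\lfloor s\rfloor$. At distance $\delta$, the increments of the derivatives of order $\lfloor s\rfloor$ are at most $Ca\sum_i\min\{h_i^\beta,\delta h_i^{\beta-1}\}\le Ca\delta^\beta$.
\item If $s=\an$, then $h_i=1/\log n_i$ and $n_{i+1}\ge n_i^2$. On the strip $\max_j|\operatorname{Im}z_j|\le1/(8d)$, \eqref{eq:sinc} gives $|f^{(i)}|\le Can_i^{-1/4}(\log n_i)^d$. So $f$ is holomorphic and bounded by $Ca$ there, and Cauchy's estimate bounds its gradient on $\R^d$.
\end{itemize}
Fix $a$ so small that every such $f$ is admissible and $a^2M_{n_i}h_i^d\le c_0$ for all $i$. Draw all signs independently and uniformly. Conditioning on the signs at the other scales, \eqref{eq:assouad} shows that $\E\,b_{n_i}(\hF,f)$ averages to at least $ca$ for each $i$. Since $b_n\le1$, the reverse Fatou lemma gives one choice of signs with $\limsup_i\E\,b_{n_i}(\hF,f)\ge ca$. Step~1 completes the proof.
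\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:size}]
Let $V_n/N_n\to0$ along $\mathcal I$, and put $M_n=\lceil\sqrt{V_nN_n}\rceil$. Then $V_n\ll M_n\ll N_n$ along $\mathcal I$. Training over $\cF_n$ with $\eo=n^{-2}$ is a learner with budget $M_n$. By Theorem~\ref{thm:lower}, it fails to be efficient along $\mathcal I$ in some fixed model. By Corollary~\ref{cor:any}, $\inf_{\cF_n}\Ems$ cannot tend to zero in that model. The two examples follow from Lemma~\ref{lem:cap}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lowerms}}

\step{Step 1: The task distribution} For $i\ge1$, let $B_i$ be the open ball with center $t^i=(1/2,\dots,1/2)+2^{-i-4}e_1$ and radius $\rho_i\le2^{-i-7}$. For $j<i$ and $\theta\in B_i$ we have
\begin{equation}\label{eq:sep}
2^{-j-6}\le|\theta_1-t^j_1|\le1/16 ,
\end{equation}
so the balls have disjoint closures. Step~2 chooses the radii and sample sizes $n_2<n_3<\cdots$. Given these, put
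\[
q_i=\min\bigl\{4^{-i}\rho_i^{d+2},\ q_{i-1}/2,\ 1/(4M_{n_i})\bigr\}\qquad(i\ge2),
\]
omitting the middle term for $i=2$, and put $q_1=1-\sum_{i\ge2}q_i$. Let $\chi$ be a smooth function that is positive on the open unit ball, vanishes elsewhere, and has $\int\chi^2=1$. Define
\[
\pi(\theta)=\sum_iq_i\rho_i^{-d}\,\chi^2\{(\theta-t^i)/\rho_i\}.
\]
Both $\sum_iq_i\rho_i^{-d-1}$ and $\sum_iq_i\rho_i^{-2}$ are finite. So $\pi$ is a $C^1$ density with compact support in $U$ and finite Fisher information, which is what Assumption A2 of~\cite{LY} requires. It also satisfies Assumption~\ref{B2}.

\step{Step 2: The perturbations} For $i\ge2$ we choose $n_i$, a function $f_i$ and a number $\delta_i>0$ such that:
\begin{itemize}
\item[(i)] $|f_i|\le\rho_i/16$ on $\R^d$, $|f_i|\ge\delta_i$ on $B_i$, and $|f_i|\le n_i^{-2}$ on $B_1\cup\dots\cup B_{i-1}$;
\item[(ii)] every signed sum $f_\omega=\sum_i\omega_if_i$ is $C^s$ with $\|\nabla f_\omega\|\le1/2$;
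\item[(iii)] $M_{n_i}\le n_i/8$ and $n_iq_i\delta_i^2\ge i$.
\end{itemize}

Suppose $s$ is finite. Take $\rho_i=2^{-i-7}$. Let $f_i$ be $\delta_i$ times a smooth compactly supported cutoff that equals one on $B_i$ and zero on the earlier balls. Small enough $\delta_i$ give (i) and (ii). Since $\liminf M_n/n=0$, we can then choose $n_i$ recursively to satisfy (iii).

Suppose $s=\an$, and put $\epsilon=(1-\beta)/5$. Choose the radii so small that $\sum_j2(j+8)/\log(1/\rho_j)\le\epsilon$. Put
\[
f_i(\theta)=n_i^{-\epsilon}\prod_{j<i}\Bigl\{\frac{\sin(\theta_1-t^j_1)}2\Bigr\}^{k_{ij}},\qquad
k_{ij}=\Bigl\lceil\frac{2\log n_i}{\log(1/\rho_j)}\Bigr\rceil .
\]
On the complex strip $|\operatorname{Im}\theta_1|\le1$ we have $|f_i|\le n_i^{-\epsilon}$. On $B_j$ with $j<i$ we have $|f_i|\le\rho_j^{k_{ij}}\le n_i^{-2}$. On $B_i$, \eqref{eq:sep} gives
\[
|f_i|\ge n_i^{-\epsilon}\prod_{j<i}2^{-(j+8)k_{ij}}\ge n_i^{-2\epsilon}\prod_{j<i}2^{-(j+8)}=:\delta_i .
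\]
Choose $n_i$ recursively with $M_{n_i}\le n_i^\beta$. Then $n_iq_i\delta_i^2$ is at least $n_i^{1-\beta-4\epsilon}=n_i^\epsilon$ times a positive number that does not depend on $n_i$. So a large $n_i$ gives (iii) and $n_i^{-\epsilon}\le\rho_i/16$, which completes (i). The series $f_\omega$ converges uniformly on the strip and is bounded there by $1/8$. Cauchy's estimate gives (ii).

\step{Step 3: Two models that training cannot separate} Use the models $P_\theta=\mathrm{Ber}\{\Gamma_{f_\omega}(\theta)\}$. Let $\mathcal R_\omega(F)$ be the risk $\Q\|F-\theta\|^2$ in model $\omega$. Fix $i\ge2$, put $n=n_i$, and let $\omega'$ be $\omega$ with sign $i$ flipped.

Couple the training sets under $\omega$ and $\omega'$ by using the same parameters and the same learner randomness. Some parameter falls in $\bigcup_{j\ge i}B_j$ with probability at most $2Mq_i\le1/2$. Otherwise, by (i), each observation can be coupled with failure probability at most $2n^{-2}$, for a total of at most $2M/n\le1/4$. So the two learned rules coincide with probability at least $1/4$.

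No rule is accurate in both models. For $\|\theta-t^i\|\le\rho_i/4$, put $\theta'=\Gamma_{f_{\omega'}}^{-1}\{\Gamma_{f_\omega}(\theta)\}$. The data have the same law under $(\omega,\theta)$ and $(\omega',\theta')$. Since $\|\Gamma_{f_{\omega'}}(\theta')-\Gamma_{f_{\omega'}}(\theta)\|=2|f_i(\theta)|$, we have
\[
\delta_i\le\|\theta'-\theta\|\le\rho_i/4 .
\]
The map $\theta\mapsto\theta'$ has Jacobian determinant at least $1/3$, and $\pi\ge cq_i\rho_i^{-d}$ within distance $\rho_i/2$ of $t^i$. Integrating $\|F-\theta\|^2+\|F-\theta'\|^2\ge\delta_i^2/2$ therefore gives
\[
\mathcal R_\omega(F)+\mathcal R_{\omega'}(F)\ge2c_1q_i\delta_i^2
\]
for every rule $F$, where $c_1>0$ does not depend on $i$.

By (iii), the probabilities of the event $\{n_i\mathcal R(\hF)\ge c_1i\}$ in the two models thus sum to at least $1/4$. Their average over uniform independent signs is at least $1/8$. The reverse Fatou lemma gives a fixed $\omega$ with
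\[
\limsup_i\ \mathbf P_\omega\{n_i\mathcal R_\omega(\hF)\ge c_1i\}\ge1/8 .
\]
So $n\mathcal R_\omega(\hF)$ is not bounded in probability. Under mean-square efficiency it would converge in probability to $\int\operatorname{tr}I^{-1}d\pi<\infty$. \qed

\section{Proofs of the Technical Lemmas}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:cap}]
Suppose each coordinate class of $\cF$ has pseudodimension at most $v\ge1$. By (T1), so does each coordinate of the clipped class. For $[0,1]$-valued functions the squared $L^2$ distance is at most the $L^1$ distance. So (T1) bounds the covering number in the definition of capacity by $(C/\epsilon)^{2dv}$, and the capacity is at most $Cv$. This proves (a).

For (b), discard the units with no nonzero incoming coefficient, since they are identically zero. At most $W$ units remain. Up to relabelling, there are at most $(CWL)^{CW}$ ways to choose the number of refinements, the layers of the units and the positions of the coefficients. Fix one such choice, an output coordinate, and $q$ datasets with thresholds. Each unrolled layer has at most $qnW$ preactivations on these datasets. Once the signs in all earlier layers are fixed, these are polynomials of degree at most $L$ in the $W$ coefficients, because pooling and residual addition are linear. By (T2), each layer multiplies the number of sign patterns by at most $2(2eqnL)^W$. The same holds for the comparison of the last layer with the thresholds. Shattering therefore requires
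\[
2^q\le(CWL)^{CW}\{2(2eqnL)^W\}^L ,
\]
which implies $q\le CWL\log(2nWL)$.

For (c), the weights lie in a ball of radius $n^C$ in $\R^W$. The proof of \cite[Lemma~E.4]{LY} shows that the rule is $\exp(C\log^2n)$-Lipschitz in the weights, uniformly over datasets. Its uniform covering number at radius $\epsilon n^{-1/2}$ is thus at most $\{\exp(C\log^2n)/\epsilon\}^W\le(e/\epsilon)^{CW\log^2n}$. Clipping does not increase distances.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:offset}]
Let $Z(g)$ be the average in the statement, and put $\lambda=1/(4b^2)$. Hoeffding's lemma gives
\[
\E\,e^{\lambda\langle z_t,g_t\rangle}\le e^{\lambda^2b^2\|g_t\|^2/2}=e^{\lambda\|g_t\|^2/8},
\]
so $\E\,e^{\lambda MZ(g)}\le1$. Take $\epsilon=V/M$, and pick one element of $\mathcal G$ from each covering ball that meets $\mathcal G$. The expected maximum of $Z$ over these elements is at most $V\log(e/\epsilon)/(\lambda M)=4b^2\gamma$. Every $g\in\mathcal G$ is within $4\epsilon b$ of one of them, and $Z$ is $(5b/4)$-Lipschitz on $\mathcal G$. This adds at most $5b^2\epsilon\le5b^2\gamma$.
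\end{proof}

\section{General Tools and Standard Results}\label{app:tools}

\begin{itemize}
\item[(T1)] A class of $[0,1]$-valued functions with pseudodimension at most $v$ is covered by $e(v+1)(2e/\epsilon)^v$ balls of radius $\epsilon\le1$ in $L^1(Q)$, for every probability $Q$~\cite{Hau}. A vector space of dimension $p$ has pseudodimension at most $p$. Adding a fixed function, or composing with a nondecreasing map, does not increase pseudodimension \cite[Chapter~11]{AB}.
\item[(T2)] If $q\ge W$, then $q$ polynomials of degree at most $L$ in $W$ variables realize at most $2(2eqL/W)^W$ binary sign vectors \cite[Theorem~8.3]{AB}.
\item[(T3)] For $\zeta\in(0,1/2)$, a ReLU network with $O(\log(1/\zeta))$ coefficients and layers approximates $(x,y)\mapsto xy$ within $\zeta$ on $[-1,1]^2$ \cite[Proposition~3]{Yar}.
\item[(T4)] If $f$ is $C^s$ near $[-1,1]^d$, its uniform distance from $\mathcal P_k$ is at most $C_fk^{-s}$ for $k\ge1$ (Jackson's theorem~\cite{Tim}). If $f$ is real analytic near $[-1,1]^d$, the distance is at most $C_fe^{-c_fk}$ for some $c_f>0$ (Bernstein's theorem; see~\cite{Tre}).
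\end{itemize}

\end{document}
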